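\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\title{\bf Optimal Confidence Regions in Stochastic Gradient Descent under Convexity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions computed from stochastic gradient descent (SGD) usually rest on a central limit theorem or on a known lower bound for the curvature of the objective. This paper determines what can be achieved with neither. We propose a fully online procedure that uses only the iterates of restarted SGD and a bound on the noise covariance. For every convex objective, all of its regions cover the minimizer simultaneously with the prescribed probability, and their width adapts to the unknown growth of the objective. Under isotropic Gaussian noise, we also prove a lower bound that holds for all valid procedures at each individual smooth problem. For a well-conditioned problem in dimension $d$, a valid ball, and even a valid interval for one coordinate, must be of order $\sqrt d$ times wider than its asymptotic counterpart. Our procedure attains this bound, up to an iterated logarithm, with $O(d)$ memory. For an arbitrary Hessian, the optimal radius is $\tr(\Sigma^{1/2})/\sqrt n$ up to logarithmic factors, where $\Sigma$ is the sandwich covariance matrix.
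\end{abstract}

\section{Introduction}\label{sec:intro}

Many model parameters are defined as the minimizer
$$
x^{*}\in\underset{x\in\R^{d}}{\arg\min}\ F(x),\qquad F(x)=\E_{\xi\sim\Pi}f(x,\xi),
$$
of a convex population loss. When i.i.d.\ data $\xi_1,\xi_2,\ldots$ arrive in a stream, the standard way to estimate $x^*$ is stochastic gradient descent \citep{RM51},
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i\, g(x_{i-1},\xi_i),
\end{equation}
where $g(x,\xi)$ is a gradient or subgradient of $f(\cdot,\xi)$ at $x$. Each observation is used for one gradient and then discarded. A user of \eqref{eq:sgd} wants to know how far the output is from $x^*$, and when it is safe to stop.

For smooth problems and $\eta_i=\eta i^{-\alpha}$ with $1/2<\alpha<1$, the average $\bar x_n$ of the iterates satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$. Here $\Sigma=A^{-1}SA^{-1}$, $A=\nabla^2F(x^*)$ and $S=\Cov g(x^*,\xi)$ \citep{PJ92}. \citet{CLTZ20} estimated $\Sigma$ by batch means. \citet{ZCW23}, whose paper is our starting point, gave a fully online estimator that needs only the iterates. They used it for confidence regions and a fixed-width stopping rule. The optimal rate for estimating $\Sigma$ from the iterates has since been identified \citep{NH26,WZLW26,BNS26}, and error rates are known for the bootstrap \citep{She25}.

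These guarantees take effect after a number of steps that depends on the unknown curvature and smoothness of $F$. In the experiments of \citet{ZCW23}, nominal $95\%$ intervals cover with frequency $0.84$ to $0.91$ at the stopping time. That paper closes by asking for lower bounds on covariance estimation, and for a way to calibrate confidence regions without asymptotic normality, for which it suggests empirical likelihood. We pursue the second goal by a different route and ask for regions that are correct in finite samples for every convex objective.

The closest finite-sample result is due to \citet{ALBJ26}. They bound $\|x_n-x^*\|$ at all times, given the strong convexity constant, a sub-Gaussian noise bound and a bound on the initial error. \citet{BR26} derive time-uniform envelopes from smoothness and growth conditions. \citet{CHM26} work with a lower bound on the Hessian, which they refine using paired gradients. \citet{AJ25} allow general convex objectives, but certify the objective value and not the location of $x^*$. Convergence diagnostics \citep{CT18,PDF20} tune the step size and do not give confidence regions.

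Adaptation to unknown curvature has mostly been studied for point estimation. \citet{JN14} treat uniformly convex objectives. \citet{ZCDL16} introduce a benchmark for each individual convex function, attain it in one dimension up to logarithms, and leave the role of the dimension open. In one-dimensional convex regression, \citet{CCZ24} construct confidence intervals for the minimizer that adapt to each function. To our knowledge, the optimal width of valid regions from stochastic gradients in dimension $d$ has not been determined.

\subsection{Problem formulation}\label{sec:problem}

Write $F'(x)=\E g(x,\xi)\in\partial F(x)$, and suppose that $\Cov g(x,\xi)\preceq\sigma^2\I$ for a known $\sigma$. Some knowledge of the noise is indispensable, even for estimating a mean \citep{BS56}. Nothing is known about $F$ except that it is convex and has a minimizer.

Fix a nonzero positive semi-definite matrix $W$, and let $\|v\|_W=(v^TWv)^{1/2}$. The choice $W=\I$ gives a ball, and $W=uu^T$ gives an interval for $u^Tx^*$. A \emph{procedure} chooses points sequentially and observes one stochastic gradient at each. It stops after $\tau\le\infty$ gradients and reports $\hat x$. We call it $(W,\epsilon,q)$-\emph{valid} if, for every convex $F$ and every noise law as above,
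\begin{equation}\label{eq:valid}
\P\big(\tau<\infty\text{ and }\|\hat x-x^*\|_W>\epsilon\text{ for all minimizers }x^*\big)\le q .
\end{equation}
We ask how small $\E\tau$ can be at a given $F$.

Consider first Gaussian noise with covariance $\sigma^2\I$, and a smooth $F$ whose Hessian $A$ has all its eigenvalues of order $\lambda$. For a fixed $q$ and small $\epsilon$, the required sample sizes have the following orders.
\begin{center}
\begin{tabular}{l|cc}
\hline
 & one coordinate & ball\\
\hline
Normal approximation & $\sigma^2/(\lambda\epsilon)^2$ & $d\sigma^2/(\lambda\epsilon)^2$\\
Valid for all convex $F$ (this paper) & $d\sigma^2/(\lambda\epsilon)^2$ & $d^2\sigma^2/(\lambda\epsilon)^2$\\
\hline
\end{tabular}
\end{center}
In the second row, the lower bound carries a factor $\log(1/q)$ and the upper bound a factor $\log(1/q)+\log\log(1/\epsilon)$. All other constants are universal.

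Our contributions are as follows. First, we give one online procedure that is valid for every convex objective, including nonsmooth objectives and flat minima, with only two moments of the noise. Its sample size adapts to the growth of $F$. Second, we show that the extra factor $d$ is necessary at each smooth problem, even for a procedure tailored to that problem. Third, for an arbitrary positive definite Hessian, we show that the optimal ball has radius $\tr(\Sigma^{1/2})/\sqrt n$ up to logarithms. The normal approximation suggests $(\tr\Sigma)^{1/2}/\sqrt n$.

\subsection{Organization and notation}

Section \ref{sec:meth} describes the procedure. Section \ref{sec:theory} states its guarantees and the lower bounds, and Section \ref{sec:futu} lists what remains open. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. Throughout, $0<q\le1/4$. The letter $C$ denotes a positive universal constant that may change between lines, and $C_p$ may also depend on $p$. We abbreviate
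$$\mathcal L=\log(1/q)+\log\log(1/\epsilon).$$

\section{Online Approach}\label{sec:meth}

The inputs are a starting point $x_0$, a number $G>0$ and a positive definite matrix $\Gamma$ with $\tr\Gamma=1$. The matrix $G^2\Gamma$ is a bound on the noise covariance, and $\Gamma$ also gives the shape of the regions. The basic case is $\Gamma=\I/d$ and $G^2=d\sigma^2$. Let $\gamma$ be the smallest eigenvalue of $\Gamma$, and let $J$ be the least integer with
\begin{equation}\label{eq:J}
4^J\ge64/\sqrt\gamma .
\end{equation}
In the basic case $J$ is of order $\log(2d)$.

\subsection{Confidence regions based on batch means}

The procedure works in rounds. Round $(k,s)$ has a target scale $b=2^{-k}$ and a length parameter $\ell=2^s$. For $j\ge0$, put
\begin{equation}\label{eq:levels}
r_j=2^jb,\qquad \eta_j=\frac{r_j}{100\,G\sqrt\ell},\qquad \ell_j=\left\lceil\frac{\ell}{(j+1)^2}\right\rceil .
\end{equation}
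A \emph{batch of level $j$ from $y$} consists of $\ell_j$ SGD steps on fresh data, with constant step size $\eta_j$, started at $u_0=y$. From its iterates $u_0,\ldots,u_{\ell_j}$ we keep
$$
\bar u=\frac1{\ell_j}\sum_{t=0}^{\ell_j-1}u_t,\qquad V=\sum_{t=1}^{\ell_j}\|u_t-u_{t-1}\|^2 .
$$

A round begins with a \emph{descent}. Let $I=k+\lceil s/4\rceil$. We run batches of levels $I,I-1,\ldots,0$. The first starts from $x_0$, and each later one starts from the mean of its predecessor. The last batch mean is the proposed center $c$.

The center is then tested by independent \emph{trials}. A trial draws $\zeta\sim N(0,\Gamma)$ and sets $y_0=c+b\zeta/8$. For $j=0,\ldots,J-1$, it runs a batch of level $j$ from $y_j$ and sets
\begin{equation}\label{eq:amplify}
y_{j+1}=c+8(\bar u-c).
\end{equation}
The trial \emph{passes} if $\|y_j-c\|\le r_j$ for $0\le j\le J$, and if for each $j<J$ the batch of level $j$ satisfies
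\begin{equation}\label{eq:pass}
\max_t\|u_t-c\|\le2r_j,\qquad V\le r_j^2 .
\end{equation}

\begin{algorithm}[!t]
\textbf{Input:} $x_0$, $G$, $\Gamma$, $q$.\\
\For{stage $k=1,2,\ldots$}{
Let $s$ be the least integer with $2^s\ge\max(16^J,k)$\;
\Repeat{at least $7K/8$ of the trials pass}{
Run the descent of round $(k,s)$ to obtain $c$\;
Run $K=\lceil32\log((k+s)^3/q)\rceil$ trials at $c$\;
$s\leftarrow s+1$\;
}
\textbf{Output:} $\mathcal C_k=\{x:\|x-c\|_\Gamma\le128\cdot2^{-k}\}$\;
}
\caption{Online confidence regions from batch means}
\label{algo}
\end{algorithm}

Algorithm \ref{algo} lengthens the rounds until a center is accepted, and then halves the scale. It needs no horizon and no function values. Each step updates a few running sums, so it takes $O(d)$ time and memory, apart from the occasional draw of $\zeta$.

The idea behind the trial is as follows. For a convex objective, SGD with small steps cannot move much farther from $x^*$. Suppose that $x^*$ is far from $c$. Then a displacement from $c$ toward $x^*$ is not undone by a batch. The random displacement $y_0-c$ has a component in this unknown direction, but in the basic case its relative size is only $d^{-1/2}$. Step \eqref{eq:amplify} multiplies this component by eight, while the permitted radius only doubles. After $J$ levels it no longer fits, and the trial fails. If instead $c$ is close to $x^*$, sufficiently long batches return to $c$, and the trial passes.

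\begin{remark}[Origin of the ingredients]
The descent is the familiar scheme of restarts with halved step sizes \citep{HK14,JN14}. Amplifying a hidden direction from a random start is the principle of the noisy power method \citep{HP14} and of perturbed gradient descent near saddle points \citep{Jin17}. Here it is applied without any Hessian or linearization.
\end{remark}

\subsubsection{Choice of batch sizes}

Equal batch lengths would cost a factor $J$. At larger radii the objective is typically steeper, so shorter batches suffice. The lengths in \eqref{eq:levels} sum to $O(\ell)$. They also decrease slowly enough to serve every objective with polynomial growth of order $p>1$, without knowledge of $p$.

\subsection{Statistical inference}\label{sec:inf}

We now return to the setting of Section \ref{sec:problem}. Choose any positive definite preconditioner $P$; the default is $P=\I$. In the variable $w=P^{-1/2}x$, the stochastic gradient is $P^{1/2}g$ and its covariance is at most $\sigma^2P$. Run Algorithm \ref{algo} in this variable with
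\begin{equation}\label{eq:choice}
G^2=2\sigma^2\tr P,\qquad
\Gamma=\frac{P}{2\tr P}+\frac{P^{1/2}WP^{1/2}}{2\tr(WP)} .
\end{equation}
Then $\tr\Gamma=1$, $\sigma^2P\preceq G^2\Gamma$ and $\|x\|_W^2\le2\tr(WP)\|w\|_\Gamma^2$. Stop at the end of the first stage $k$ with
\begin{equation}\label{eq:stop}
128\cdot2^{-k}\sqrt{2\tr(WP)}\le\epsilon,
\end{equation}
and report $\hat x=P^{1/2}c$. When $P=\I$, the matrix $\Gamma$ is diagonal both for a ball and for a coordinate, so the whole procedure uses $O(d)$ memory.

\section{Theoretical Results}\label{sec:theory}

By the \emph{Gaussian model} we mean $g(x,\xi)=F'(x)+\xi$ with $\xi\sim N(0,\sigma^2\I)$.

\subsection{Preamble: the standard run}

We first explain why the usual run is modified. No region computed from it can be both uniformly valid and of width $n^{-1/2}$, even if the curvature is known up to a constant factor.

\begin{proposition}\label{prop:passive}
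In the Gaussian model, run \eqref{eq:sgd} from a fixed $x_0$ with $\eta_i=\eta i^{-\alpha}$ and $1/2<\alpha<1$. Suppose that a region computed from $x_0,\ldots,x_n$ covers $x^*$ with probability at least $3/4$ for every smooth $F$ with $\I/2\preceq\nabla^2F\preceq3\I/2$. Then for $F(x)=\|x\|^2/2$, with probability at least $1/4$, its diameter is at least
$$a\,n^{-(2+\alpha d)/(2d+4)},$$
where $a>0$ does not depend on $n$.
\end{proposition}

\subsection{Assumptions}

Coverage requires only the first of the following assumptions.

\begin{assumption}\label{ass:1}
The function $F:\R^d\to\R$ is convex and has a minimizer $x^*$. For all $x$, we have $F'(x)=\E g(x,\xi)\in\partial F(x)$ and $\Cov g(x,\xi)\preceq G^2\Gamma$.
\end{assumption}

\begin{assumption}\label{ass:2}
The minimizer is unique. For some $L\ge0$ and all $x$,
$$\|F'(x)\|^2\le G^2+L\big(F(x)-F(x^*)\big).$$
\end{assumption}

The constant $L$ need not be known. The inequality holds if $F$ is $G$-Lipschitz or has a Lipschitz gradient. In logistic regression, quantile regression and hinge loss classification, $g$ is the covariate vector times a scalar in $[-1,1]$. A bound on the second moment matrix of the covariates then gives both inequalities.

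We measure the difficulty of $F$ by its smallest average slope at distance $r$,
$$
\psi(r)=\min_{\|x-x^*\|=r}\frac{F(x)-F(x^*)}{r}.
$$
This function is nondecreasing by convexity, and positive when the minimizer is unique. It plays the role of an inverse to the modulus of continuity of \citet{ZCDL16}.

\subsection{Coverage and sample size of the online procedure}

\begin{theorem}\label{thm:cover}
Under Assumption \ref{ass:1}, with probability at least $1-q$, every region output by Algorithm \ref{algo} contains $x^*$. In particular, the rule \eqref{eq:stop} is $(W,\epsilon,q)$-valid for every $P$ and every $\epsilon>0$.
\end{theorem}

For the sample size, define
$$
T_k=\bigg(G\sum_{j=0}^k\frac{(j+1)^2}{\psi(2^{j-k}/8)}\bigg)^2,\qquad
n_0=\frac1\gamma+\|x_0-x^*\|^4+\Big(\frac LG\Big)^4+\Big(\frac{G}{\psi(1/8)}\Big)^4 .
$$

\begin{theorem}\label{thm:size}
Under Assumptions \ref{ass:1} and \ref{ass:2}, let $\Lambda_k=T_k+k+n_0$. The expected number of gradients used in stage $k$ is at most
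$$
C\Lambda_k\log\frac{k+\log\Lambda_k}{q}.
$$
\end{theorem}

\subsubsection{Stopping rule}

Let $\tau_\epsilon$ be the total number of gradients used up to the end of the first stage with $128\cdot2^{-k}\le\epsilon$. In the statements below, the threshold for ``small $\epsilon$'' depends on the problem and on the inputs, but not on $q$.

\begin{corollary}\label{cor:stop}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold for small $\epsilon$.
\begin{enumerate}
\item With $T=G^2/\psi(\epsilon/2048)^2$, we have
$\E\tau_\epsilon\le CT\log^7(1/\epsilon)\{\mathcal L+\log\log(3+T)\}$.
\item If $F(x)-F(x^*)\ge\mu\|x-x^*\|^p$ near $x^*$ for some $\mu>0$ and $p>1$, then
$$
\E\tau_\epsilon\le C_p\,\frac{G^2\mathcal L}{\mu^2\epsilon^{2p-2}} .
$$
\end{enumerate}
\end{corollary}

Call a convex $F$ \emph{regular} if its gradient is Lipschitz, it is twice continuously differentiable near $x^*$, and $A=\nabla^2F(x^*)$ is positive definite. Let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\ldots,v_d$.

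\begin{corollary}\label{cor:regular}
Suppose that $F$ is regular and $\Cov g(x,\xi)\preceq\sigma^2\I$ for all $x$. For small $\epsilon$, the rule \eqref{eq:stop} satisfies
$$
\E\tau\le C\,\frac{\sigma^2\tr(P)\tr(WP)}{\lambda_{\min}(PA)^2}\cdot\frac{\mathcal L}{\epsilon^2}.
$$
\end{corollary}

\subsection{Lower bounds and optimality}

The next theorem applies to all valid procedures, whatever their query points, memory or computing time. It bounds the cost at the given function $F$.

\begin{theorem}\label{thm:lower}
Consider any $(W,\epsilon,q)$-valid procedure in the Gaussian model.
\begin{enumerate}
\item If $W=\I$, then at every convex $F$ with a unique minimizer,
$$\E\tau\ge\frac{\sigma^2\log(1/q)}{8\,\psi(5\epsilon)^2}.$$
\item For every regular $F$ there is $\epsilon_0=\epsilon_0(F,W)>0$ such that, if $\epsilon\le\epsilon_0$, then at $F$,
$$
\E\tau\ge\frac{\sigma^2\log(1/q)}{1400\,\epsilon^2}\ \max_{1\le m\le d}\ \frac m{\lambda_m}\sum_{i=1}^m\frac{v_i^TWv_i}{\lambda_i}.
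$$
\end{enumerate}
\end{theorem}

Part 1 is a sequential version of the two-point argument of \citet{ZCDL16}. It shows that, in fixed dimension, Algorithm \ref{algo} is optimal at every objective satisfying Assumption \ref{ass:2}, up to logarithms and a constant factor in the radius. Part 2 captures the dimension. Its proof lowers $F$ along a spike in a random direction, which moves the minimizer a long way but changes the gradient very little at any given query point. A similar spike underlies the lower bound of \citet{LS92} for computing the diameter of a convex body.

Combining the upper and lower bounds gives our main conclusion. Let $N(F)$ be the infimum of $\E\tau$ at $F$ over all $(W,\epsilon,q)$-valid procedures.

\begin{theorem}\label{thm:main}
Let $F$ be regular. In the Gaussian model, where $\Sigma=\sigma^2A^{-2}$, the following hold for small $\epsilon$.
\begin{enumerate}
\item For every $W$,
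$$
\frac{d\,\sigma^2\tr W}{C\lambda_d^2}\cdot\frac{\log(1/q)}{\epsilon^2}\ \le\ N(F)\ \le\ \frac{Cd\,\sigma^2\tr W}{\lambda_1^2}\cdot\frac{\mathcal L}{\epsilon^2}.
$$
The rule \eqref{eq:stop} with $P=\I$ attains the upper bound without any knowledge of $F$.
\item For $W=\I$,
$$
\frac{(\tr\Sigma^{1/2})^2}{C(1+\log d)}\cdot\frac{\log(1/q)}{\epsilon^2}\ \le\ N(F)\ \le\ C(\tr\Sigma^{1/2})^2\cdot\frac{\mathcal L}{\epsilon^2}.
$$
The rule \eqref{eq:stop} with $P=\widehat\Sigma^{1/2}$ attains the upper bound whenever $\Sigma/4\preceq\widehat\Sigma\preceq4\Sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}[Role of covariance estimation]
Part 2 needs only a crude estimate of $\Sigma$, such as the online estimator of \citet{ZCW23} computed on a pilot run. A poor positive definite estimate delays stopping, but by Theorem \ref{thm:cover} it cannot harm coverage.
\end{remark}

\section{Conclusion and Future Work}\label{sec:futu}

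Convexity and a noise bound suffice to obtain finite-sample confidence regions from SGD iterates. Compared with the normal approximation, this guarantee multiplies the sample size by a factor of order $d$ for well-conditioned problems. A test based on batch means attains this factor, up to an iterated logarithm.

Several questions remain. The constants are large and have not been optimized, and we make no claim about numerical performance. Part 2 of Theorem \ref{thm:main} leaves a factor $\log d$, and for a single coordinate of an ill-conditioned problem our bounds can be further apart. The lower bounds use independent noise at each query, so they do not apply when an observation can be differentiated at several points. Finally, the global noise bound excludes unconstrained least squares with random covariates. It would be useful to replace it by a self-normalized condition while keeping the optimal dependence on $d$.

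\appendix

\section{Technical Lemmas}

In Lemmas \ref{lem:far}--\ref{lem:round}, a round $(k,s)$ is fixed, with the parameters \eqref{eq:levels}. Note that $\eta_j^2G^2\ell_j=10^{-4}r_j^2\ell_j/\ell\le10^{-4}r_j^2$.

\begin{lemma}\label{lem:far}
Under Assumption \ref{ass:1}, let $c$ be a fixed point with $H=\|x^*-c\|_\Gamma>128b$. Then a trial at $c$ passes with probability at most $3/4$.
\end{lemma}

\begin{proof}
Define $Z(x)=\langle x-c,x^*-c\rangle$, so that
\begin{equation}\label{eq:expand}
\|x-x^*\|^2=\|x-c\|^2-2Z(x)+\|x^*-c\|^2 .
\end{equation}

\noindent{\bf Step 1:} One batch. In the batch of level $j$, write the $t$-th stochastic gradient as $F'(u_{t-1})+e_t$. Convexity gives $\langle F'(u),u-x^*\rangle\ge0$, and hence
$$
\|u_t-x^*\|^2\le\|u_{t-1}-x^*\|^2+2\eta_j\langle e_t,x^*-u_{t-1}\rangle+\|u_t-u_{t-1}\|^2 .
$$
Put
$$
M_j=\eta_j\sum_{t=1}^{\ell_j}\Big(1-\frac t{\ell_j}\Big)\langle e_t,x^*-u_{t-1}\rangle\,\mathbf 1\{\|u_{t-1}-c\|\le2r_j\}.
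$$
Suppose that the trial passes, so that all the indicators equal one. Iterate the preceding inequality, average over $t=0,\ldots,\ell_j-1$, and apply Jensen's inequality. This yields
$$\|\bar u-x^*\|^2\le\|y_j-x^*\|^2+V+2M_j.$$
Now use \eqref{eq:expand}, the bounds $\|y_j-c\|\le r_j$ and $V\le r_j^2$, and the identity $Z(\bar u)=Z(y_{j+1})/8$. We obtain
\begin{equation}\label{eq:rec}
Z(y_j)\le Z(y_{j+1})/8+r_j^2+M_j .
\end{equation}

\noindent{\bf Step 2:} All levels. Let $M=\sum_{j<J}8^{-j}M_j$. On a passing trial, \eqref{eq:rec} gives
$$
Z(y_0)\le8^{-J}Z(y_J)+2b^2+M .
$$
We have $Z(y_J)\le2^Jb\|x^*-c\|\le2^JbH/\sqrt\gamma$, so the first term is at most $bH/64$ by \eqref{eq:J}. Also $2b^2\le bH/64$. Therefore passing implies
\begin{equation}\label{eq:key}
Z(y_0)\le bH/32+M .
\end{equation}

\noindent{\bf Step 3:} Probabilities. The variable $M$ is a sum of martingale differences, whether or not the trial passes. Since $\Gamma\preceq\I$, on the event in the indicator we have
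$$\|x^*-u_{t-1}\|_\Gamma\le H+2r_j\le2^j(65/64)H.$$
Using Assumption \ref{ass:1} and $\sum_t(1-t/\ell_j)^2\le\ell_j/3$, we get
$$
\E M^2\le\sum_{j\ge0}64^{-j}\cdot\frac{10^{-4}\,4^jb^2}{3}\cdot4^j\Big(\frac{65}{64}\Big)^2H^2\le5\cdot10^{-5}\,b^2H^2 .
$$
By Chebyshev's inequality, $\P(M\ge bH/32)\le0.052$. Finally, $Z(y_0)$ is centered normal with standard deviation $bH/8$, so $\P(Z(y_0)<bH/16)\le0.692$. Inequality \eqref{eq:key} requires one of these two events, and $0.052+0.692<3/4$.
\end{proof}

\begin{lemma}\label{lem:batch}
Under Assumptions \ref{ass:1} and \ref{ass:2}, suppose that $L\eta_j\le1$ and $\|y-x^*\|\le9r_j/8$. A batch of level $j$ from $y$ satisfies
\begin{align*}
\P\big(\|\bar u-x^*\|>r_j/8\big)&\le\pi_j:=\frac{1600\,G(j+1)^2}{\sqrt\ell\,\psi(r_j/8)},\\
\P\Big(V>r_j^2\ \text{ or }\ \max_t\|u_t-x^*\|>15r_j/8\Big)&\le\pi_j':=6\Big(10^{-4}\frac{\ell_j}{\ell}+L\eta_j\Big).
\end{align*}
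\end{lemma}

\begin{proof}
Let $\phi=F-F(x^*)$. The assumptions give $\E\|g(x,\xi)\|^2\le2G^2+L\phi(x)$. Since $\langle F'(x),x-x^*\rangle\ge\phi(x)$ and $L\eta_j\le1$,
$$
\E\big(\|u_t-x^*\|^2\mid u_{t-1}\big)\le\|u_{t-1}-x^*\|^2-\eta_j\phi(u_{t-1})+2\eta_j^2G^2 .
$$
Summing over $t$,
\begin{equation}\label{eq:regret}
\eta_j\sum_{t=0}^{\ell_j-1}\E\phi(u_t)\le(9r_j/8)^2+2\eta_j^2G^2\ell_j\le2r_j^2 .
\end{equation}
By convexity, $\E\phi(\bar u)\le2r_j^2/(\eta_j\ell_j)\le200\,Gr_j(j+1)^2/\sqrt\ell$. If $\|\bar u-x^*\|>r_j/8$, then $\phi(\bar u)\ge(r_j/8)\psi(r_j/8)$. Markov's inequality gives the first claim.

From \eqref{eq:regret} we also get
$$\E V\le2\eta_j^2G^2\ell_j+2L\eta_jr_j^2=\pi_j'r_j^2/3.$$
Let $U(x)=(\|x-x^*\|-9r_j/8)_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz and is a nonnegative multiple of $x-x^*$. Thus
$$U(u_t)\le U(u_{t-1})+\langle\nabla U(u_{t-1}),u_t-u_{t-1}\rangle+\|u_t-u_{t-1}\|^2,$$
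and the middle term has nonpositive conditional mean. Since $U(u_0)=0$, it follows that $\E U(u_\nu)\le\E V$ for every stopping time $\nu\le\ell_j$. Stopping when the distance to $x^*$ first exceeds $15r_j/8$ shows that this happens with probability at most $\E V/(3r_j/4)^2\le2\E V/r_j^2$. Adding $\P(V>r_j^2)\le\E V/r_j^2$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:round}
There is a universal constant $C_1$ with the following property. Under Assumptions \ref{ass:1} and \ref{ass:2}, if $\ell\ge C_1\Lambda_k$, then round $(k,s)$ of Algorithm \ref{algo} accepts its center with probability at least $2/3$, conditionally on all earlier rounds.
\end{lemma}

\begin{proof}
We have $\ell^{1/4}\le r_I\le2\ell^{1/4}$. Since $\ell\ge16^J$, we also have $J\le I$ and $J\le\ell$. For large $C_1$, the definition of $n_0$ ensures that
$$
\|x_0-x^*\|\le r_I,\qquad L\eta_I\le\frac{L}{50\,G\ell^{1/4}}\le10^{-3}.
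$$
Next, $\sum_{j\le k}\pi_j=1600\sqrt{T_k/\ell}$. For $k<j\le I$ we have $\psi(r_j/8)\ge\psi(1/8)$, and the sum of $(j+1)^2$ over these levels is at most $4(k+1)^3+4s^3$. Moreover, $G(k+1)^3/\psi(1/8)\le3\sqrt{T_k}$ and $s^3\le C\ell^{1/4}$. Hence, for large $C_1$,
$$
\sum_{j=0}^I\pi_j\le C\sqrt{T_k/\ell}+\frac{CG}{\psi(1/8)\,\ell^{1/4}}\le0.005 .
$$
Since $\sum_{j<J}\ell_j\le3\ell$ and $\sum_{j<J}\eta_j\le\eta_I$, we also have $\sum_{j<J}\pi_j'\le0.008$.

Apply Lemma \ref{lem:batch} successively at levels $I,\ldots,0$ of the descent. A batch mean within $r_j/8$ of $x^*$ is an admissible start for level $j-1$. Therefore $\|c-x^*\|\le b/8$ with probability at least $0.995$.

Fix such a center and consider one trial. As $\E\|\zeta\|^2=1$, we have $\|y_0-c\|\le r_0$ except with probability $1/64$. Suppose that $\|y_j-c\|\le r_j$. Then Lemma \ref{lem:batch} applies. Except with probability $\pi_j+\pi_j'$, the conditions \eqref{eq:pass} hold and $\|\bar u-c\|\le r_j/4$, which means that $\|y_{j+1}-c\|\le r_{j+1}$. So the trial fails with probability at most
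$$1/64+0.005+0.008<1/32.$$
By Markov's inequality, more than $K/8$ trials fail with probability at most $1/4$. The round thus rejects with probability at most $0.255$.
\end{proof}

The last lemma is the usual change-of-measure inequality for sequential experiments; compare \citet{KCG16}.

\begin{lemma}\label{lem:kl}
In the Gaussian model, let $X_1,X_2,\ldots$ be the query points of a $(W,\epsilon,q)$-valid procedure. Let $F$ and $F_1$ be convex functions that attain their minima. Suppose that $\|x-x'\|_W>2\epsilon$ whenever $x$ minimizes $F$ and $x'$ minimizes $F_1$. If $\E_F\tau<\infty$, then
$$
\E_F\sum_{i\le\tau}\|F'(X_i)-F_1'(X_i)\|^2\ge\frac{\sigma^2}2\log(1/q).
$$
\end{lemma}

\begin{proof}
Let $E_n$ be the event that $\tau\le n$ and $\|\hat x-x\|_W\le\epsilon$ for some minimizer $x$ of $F$. By \eqref{eq:valid}, $\lim_n\P_F(E_n)\ge1-q$ and $\P_{F_1}(E_n)\le q$. By the chain rule, the Kullback--Leibler divergence between the two experiments stopped at $\min(\tau,n)$ is at most the left side of the claim divided by $2\sigma^2$. Apply the data processing inequality to $E_n$ and let $n\to\infty$. The same quantity is then at least
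$$(1-2q)\log\frac{1-q}{q}\ge\frac14\log(1/q),$$
where we used $q\le1/4$.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:cover}}

Suppose that round $(k,s)$ is executed, and condition on everything up to the end of its descent. The trials are then i.i.d. If $\|x^*-c\|_\Gamma>128\cdot2^{-k}$, Lemma \ref{lem:far} and Hoeffding's inequality show that at least $7K/8$ of them pass with probability at most
$$\exp(-2K/8^2)\le q/(k+s)^3.$$
The first claim follows from $\sum_{k,s\ge1}(k+s)^{-3}<1$. The second follows from the first and the relations stated after \eqref{eq:choice}. \qed

\subsection{Proof of Theorem \ref{thm:size} and its corollaries}

The descent uses at most $2\ell+I+1\le5\ell$ gradients, and a trial uses at most $3\ell$. Round $(k,s)$ therefore costs at most $C2^s\log((k+s)/q)$.

Let $s^*$ be the first value of $s$ in the schedule of stage $k$ with $2^s\ge C_1\Lambda_k$. By \eqref{eq:J}, $16^J\le2^{16}/\gamma$, so $2^{s^*}\le C\Lambda_k$. By Lemma \ref{lem:round}, round $s^*+i$ is executed with probability at most $3^{-i}$. The expected cost of the stage is at most
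$$
C\sum_{s\ge1}2^s\min\big(1,3^{s^*-s}\big)\log\frac{k+s}q\le C2^{s^*}\log\frac{k+s^*}q .
$$
This proves the theorem. \qed

\begin{proof}[Proof of Corollary \ref{cor:stop}]
For small $\epsilon$, the last stage $k$ satisfies $\epsilon/256<2^{-k}\le\epsilon/128$. For $i\le k$, monotonicity of $\psi$ gives $T_i\le(k+1)^6T$. As $T\ge G^2/\psi(1/8)^2$, we have $\Lambda_i\le Ck^6T$ once $k$ is large. Summing Theorem \ref{thm:size} over $i\le k$ proves part 1.

For part 2, suppose that the growth bound holds for $\|x-x^*\|\le R$. Then $\psi(r)\ge\mu\min(r,R)^{p-1}$. The series $\sum_j(j+1)^22^{-j(p-1)}$ converges, so
$$
\sqrt{T_i}\le\frac G\mu\Big(C_p2^{i(p-1)}+\frac{(i+1)^3}{R^{p-1}}\Big).
$$
For large $k$, this gives $\sum_{i\le k}\Lambda_i\le C_pG^2\mu^{-2}4^{k(p-1)}$, and each logarithm in Theorem \ref{thm:size} is at most $C\mathcal L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
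The function $w\mapsto F(P^{1/2}w)$ has a Lipschitz gradient and a unique minimizer, so it satisfies Assumption \ref{ass:2}. Near its minimizer it has growth of order $p=2$ with $\mu=\lambda_{\min}(PA)/4$. Apply part 2 of Corollary \ref{cor:stop} with $G^2=2\sigma^2\tr P$ and tolerance $\epsilon/\sqrt{2\tr(WP)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume that $\E_F\tau<\infty$.

For part 1, write $\psi=\psi(5\epsilon)$. Choose $y$ with $\|y-x^*\|=5\epsilon$ and $F(y)-F(x^*)=5\epsilon\psi$. The function $F_1(x)=F(x)+2\psi\|x-y\|$ is convex and coercive. Any minimizer $x'$ of $F_1$ satisfies
$$2\psi\|x'-y\|\le F(y)-F(x')\le5\epsilon\psi,$$
so $\|x'-x^*\|\ge5\epsilon/2$. We can select subgradients with $\|F_1'-F'\|\le2\psi$ everywhere. Lemma \ref{lem:kl} now gives the claim.

For part 2, translate and rotate so that $x^*=0$ and $v_1,\ldots,v_d$ are the coordinate vectors. Fix $m$ with $t_m=\sum_{i\le m}W_{ii}/\lambda_i>0$.

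\medskip
\noindent{\bf Step 1:} The alternatives. Let $B$ be diagonal with entries $\min(\lambda_i,\lambda_m)$. Put $w=B^{1/2}x$ and $\Phi(w)=F(x)$. The matrix $\nabla^2\Phi(0)$ is diagonal, it is at least $\I$, and its first $m$ diagonal entries equal one. Set
$$
\rho^2=\frac{16m\epsilon^2}{t_m},\qquad\rho'=\Big(1+\frac1m\Big)\rho,\qquad\beta=1-\frac1{4m}.
$$
For $z$ on the sphere of radius $\rho$ in the span of the first $m$ coordinates, define
$$
D_z(w)=(\rho'-\|w-z\|)_+,\qquad\Phi_z=\Phi-\frac\beta2D_z^2,\qquad F_z(x)=\Phi_z(B^{1/2}x).
$$

The function $(\|w\|^2-D_z(w)^2)/2$ is convex. Indeed, up to an affine term it is a function of $r=\|w-z\|$ whose derivative $\max(r,\rho')$ is positive and nondecreasing. For small $\epsilon$, continuity of the Hessian makes $\Phi(w)-\beta\|w\|^2/2$ convex on $\{\|w\|<4\rho\}$. Hence $\Phi_z$ is convex on that ball. It coincides with $\Phi$ on $\{\|w\|>3\rho\}$, and convexity is a local property. So $\Phi_z$ is convex on $\R^d$.

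The subdifferential of $\Phi_z$ at $z$ is the ball with center $\nabla\Phi(z)$ and radius $\beta\rho'\ge(1+1/(2m))\rho$. As $\epsilon\to0$, we have $\|\nabla\Phi(z)\|=(1+o(1))\rho$ uniformly in $z$. For small $\epsilon$, zero is therefore an interior point of this ball, and $B^{-1/2}z$ is the unique minimizer of $F_z$. Since $B\preceq\lambda_m\I$, we can select subgradients with
\begin{equation}\label{eq:graddiff}
\|F_z'(x)-F'(x)\|^2\le\lambda_mD_z(B^{1/2}x)^2 .
\end{equation}

\noindent{\bf Step 2:} The information in one query. Let $z$ be uniform on its sphere. For every unit vector $u\in\R^d$,
\begin{equation}\label{eq:fourth}
\E_z\langle u,z\rangle^4\le3\rho^4/m^2 .
\end{equation}
Fix $w$, and write $w=\|w\|u$ with $u$ a unit vector. Then
$$
(\rho-\|w-z\|)_+\le\frac{(\rho^2-\|w-z\|^2)_+}{\rho}=\frac{(2\|w\|\langle u,z\rangle-\|w\|^2)_+}\rho\le\frac{\langle u,z\rangle^2}\rho .
$$
Thus $D_z(w)\le\rho/m+\langle u,z\rangle^2/\rho$. By \eqref{eq:graddiff} and \eqref{eq:fourth},
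\begin{equation}\label{eq:info}
\sup_x\E_z\|F_z'(x)-F'(x)\|^2\le\frac{8\lambda_m\rho^2}{m^2}=\frac{128\,\lambda_m\epsilon^2}{m\,t_m}.
\end{equation}

\noindent{\bf Step 3:} Separation. Let $Y=\|B^{-1/2}z\|_W^2$. Then $\E_zY=\rho^2t_m/m=16\epsilon^2$. Diagonalize this quadratic form on the span of the first $m$ coordinates. Minkowski's inequality and \eqref{eq:fourth} then give $\E_zY^2\le3(\E_zY)^2$. By the Paley--Zygmund inequality,
$$\P_z(Y>4\epsilon^2)\ge3/16.$$
Lemma \ref{lem:kl} applies to $F$ and $F_z$ whenever $Y>4\epsilon^2$. The law of the queries under $F$ does not depend on $z$. Averaging the lemma over $z$ and using \eqref{eq:info}, we find
$$
\frac{128\,\lambda_m\epsilon^2}{m\,t_m}\,\E_F\tau\ge\frac3{16}\cdot\frac{\sigma^2}2\log(1/q).
$$
Since $3/4096>1/1400$, maximizing over $m$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For part 1, apply Theorem \ref{thm:cover} and Corollary \ref{cor:regular} with $P=\I$. For the lower bound, take $m=d$ in Theorem \ref{thm:lower} and use $t_d\ge\tr(W)/\lambda_d$.

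For part 2, the matrix square root is monotone, so $\sigma A^{-1}/2\preceq P\preceq2\sigma A^{-1}$. Hence $\lambda_{\min}(PA)\ge\sigma/2$ and $\tr P\le2\tr\Sigma^{1/2}$. Corollary \ref{cor:regular} gives the upper bound. With $W=\I$ we have $t_m=\sum_{i\le m}\lambda_i^{-1}$, and
$$
(\tr A^{-1})^2\le2\sum_{m=1}^d\frac{t_m}{\lambda_m}\le2(1+\log d)\max_m\frac{m\,t_m}{\lambda_m}.
$$
The lower bound follows from Theorem \ref{thm:lower} and $\tr\Sigma^{1/2}=\sigma\tr A^{-1}$. \qed

\section{Proof of Proposition \ref{prop:passive}}

Here the constants $a_1,a_2$ may depend on $d,\sigma,\eta$ and $\alpha$. Choose a smooth function $\chi$ supported in the unit ball, with $-\I/2\preceq\nabla^2\chi\preceq\I/2$ and $\nabla\chi(0)\ne0$. Let $F(x)=\|x\|^2/2$ and $F_h(x)=F(x)+h^2\chi(x/h)$. Both belong to the stated class. The minimizer of $F_h$ has norm at least $2h\|\nabla\chi(0)\|/3$.

Under $F$, the iterate $x_i$ is Gaussian with covariance $\sigma_i^2\I$, where
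$$\sigma_i^2=(1-\eta_i)^2\sigma_{i-1}^2+\eta_i^2\sigma^2.$$
By induction, $\sigma_i^2\ge\min(\eta,1/2)\sigma^2\eta_i$ for $i\ge1$. Hence $\P(\|x_i\|\le h)\le a_1h^di^{\alpha d/2}$. The gradients of $F$ and $F_h$ differ only on $\{\|x\|\le h\}$, and there by $O(h)$. The Kullback--Leibler divergence between the two trajectories is thus at most
$$a_2h^2\big(1+h^dn^{1+\alpha d/2}\big).$$
Take $h$ to be a small constant multiple of $n^{-(2+\alpha d)/(2d+4)}$, so that this bound is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Under $F$, the region therefore contains both minimizers with probability at least $1/4$. \qed

\end{document}
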